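\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.2cm]{geometry}
\usepackage{tikz}
\usepackage[ruled,noend]{algorithm2e}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\ch}{ch}
\DeclareMathOperator{\an}{an}
\newcommand{\cn}{\mathrm{cn}}

\begin{document}

\title{A note on the minimum cost per subject of split designs in causal graphical models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much must be spent on a single subject in order to identify interventional means under individualized treatment rules. Instead of measuring one adjustment set on everyone, we allow different random samples to be measured on different sets of variables, mediators included. The burden of such a design is the cost of its most expensive set. We work in a non-parametric causal graphical model with finite state spaces and, possibly, hidden variables, and we require positivity only of the treatment. We show that the minimum burden equals the maximum, over vertices, of the smaller of two maximum flow values, provided that the graph has no path of a special kind that we call a detour. A design with this burden can be computed in polynomial time, and no identification strategy succeeds with less. The minimum burden can be smaller than the cost of every adjustment set by an arbitrarily large factor. For arbitrary graphs we give a graphical quantity that determines the minimum burden up to a sharp factor of two, and we show that a single detour makes its exact computation NP-hard.
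\end{abstract}

\section{Introduction}

This paper adds to the literature on using a causal graph to decide what to measure in a planned observational study. The usual plan is to choose an adjustment set and to measure it on every subject. When the variables have costs, the cheapest adjustment set fixes how much each subject must contribute. We ask whether any one subject really has to contribute that much.

Complete graphical criteria for adjustment were given by \citet{shpitser2010} and \citet{zander}. \citet{acid} and \citet{zander} used network flows to find smallest and cheapest sets. \citet{henckel}, \citet{rotnitzky}, \citet{ssr} and, most recently, \citet{kim} studied which adjustment sets are most efficient. \citet{sr} joined the two threads. They showed that there is a most efficient set among the adjustment sets of minimum cost, and that one maximum flow computation finds it. \citet{kenig} enumerated the minimal adjustment sets within a given budget. In all of this work every subject is measured on the same variables. Mediators cannot be adjusted for, so their costs play no role.

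Often the binding constraint applies to each subject separately. Only so much blood can be drawn from one patient, and only so many questions fit in one interview. Survey researchers respond by giving different parts of a questionnaire to different random samples \citep{raghunathan}. This suggests a natural problem. What is the smallest cap on the cost per subject under which the interventional mean can still be identified, and which variables should be measured together?

An answer requires a lower bound that holds against every way of combining marginal laws. The closest work is that of \citet{lee2020}, whose algorithm assembles a causal effect from factors computed on different data sets, and of \citet{tikka}, who search over derivations in the do-calculus. These methods take the data sets as given. They are sound, but their failure is not known in general to imply non-identifiability. The completeness theorems of \citet{lee2019} and \citet{kivva}, and the cost minimization of \citet{akbari}, concern experiments that each record all observable variables. \citet{gupta} and \citet{mareis} study partial measurement in particular linear models. We are not aware of earlier work on the minimum cost per subject.

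We give a necessary condition and a sufficient condition for an arbitrary collection of samples to identify the interventional mean. Under a cap on costs, the gap between them is at most a factor of two. The gap closes in a large class of graphs, which includes every graph in which each cause of treatment either affects the outcome by some other route or is an exogenous instrument. For this class we obtain an exact formula and a polynomial time algorithm. An adjustment set must cut the treatment off from all the mediators and the outcome at once. We show that, with several samples, it suffices to pay for one vertex at a time.

Section \ref{sec:back} fixes notation and Section \ref{sec:model} states the model. Section \ref{sec:designs} defines split designs and gives the conditions for identification. Section \ref{sec:flows} contains the flow formula, the algorithm, the hardness result and examples. All proofs are in the Appendix.

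\section{Background}\label{sec:back}

\subsection{Directed graphs}

Let $\mathcal G$ be a directed acyclic graph with vertex set $V$. We write $\pa(W)$ and $\ch(W)$ for the parents and children of a vertex $W$. For $U\subset V$, $\an(U)$ is the set of ancestors of $U$, which includes $U$, and $\mathcal G_U$ is the induced subgraph. A path may traverse edges in either direction unless it is called directed. The tail of $W\to C$ is $W$.

Given a set of vertices $S$, call an edge \emph{free} if its tail is not in $S$. The \emph{blocks of $S$ in $U$} are the connected components of the graph formed by $U$ and the free edges of $\mathcal G_U$, with directions ignored. Blocks play the role of the c-components of \citet{tian} when the vertices outside $S$ are regarded as hidden.

\subsection{Flow networks}

A flow network is a directed graph whose edges have capacities in $[0,\infty]$, together with a source and a set of sinks. By the max-flow min-cut theorem, the value of a maximum flow equals the least total capacity of a set of edges that meets every directed path from the source to a sink. Both can be computed in polynomial time. If the source is itself a sink, the value is $\infty$.

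\section{Causal graphical models}\label{sec:model}

We use the setting of \citet{sr}. The treatment is $A$ and the outcome $Y$ is a descendant of $A$. Treatment rules $\pi(A\mid L)$ may depend on a set $L$ of non-descendants of $A$. The set $N$ of observable variables contains $\{A,Y\}\cup L$. We assume that there is an $L-N$ adjustment set, that is, an adjustment set $Z$ with $L\subset Z\subset N$.

All variables take finitely many values, with no bound on their number. A \emph{parametrization} $p$ consists of a conditional probability table $p_W$ of $W$ given $\pa(W)$ for each $W\in V$. The product of the tables is the observational law $P$. Replacing $p_A$ by the point mass at $a$ gives the interventional law $P_a$. By the g-formula \citep{robins}, the interventional mean under $\pi$ is
\[
\chi_\pi=\sum_a E_{P_a}\{\pi(a\mid L)\,Y\}.
\]
We say that $p$ has \emph{overlap} if all entries of $p_A$ are positive. This is the only positivity condition that adjustment needs. It implies
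\begin{equation}\label{eq:overlap}
P_a(v)>0\ \Longrightarrow\ P(v)>0 .
\end{equation}

The variables $A$, $Y$ and $L$ are recorded for every subject, so we give them cost zero. Every other observable variable has a cost $c(W)\in[0,\infty)$, and hidden variables have cost $\infty$. The cost $c(S)$ of a set is the sum of the costs of its members. We write $\lambda$ for the minimum cost of an $L-N$ adjustment set.

\section{Split designs and their graphical characterization}\label{sec:designs}

\begin{definition}
A \emph{form} is a set $S$ with $\{A,Y\}\cup L\subset S\subset N$. A \emph{design} is a non-empty collection of forms, and its \emph{burden} is the largest cost of any of them. A design is \emph{identifying} if, for all finite state spaces, any two parametrizations with overlap that give the same marginal law to each of its forms also give the same $\chi_\pi$ for all $\pi$. The \emph{minimum burden} $\mu$ is the least burden of an identifying design.
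\end{definition}

Each form is meant to be administered to its own random sample. A single form that contains an adjustment set is identifying, so $\mu\le\lambda$. Choosing the measurements on a subject sequentially cannot bring the burden below $\mu$, because the law of such data is determined by the laws of the forms within the cap.

Identifiability depends on what positivity is assumed \citep{kivva,hwang,chen}. Our definition is the one that corresponds to uniformly consistent estimation. Fix the state spaces and a positive lower bound for $p_A$. The parametrizations then form a compact set. If the design is identifying, $\chi_\pi$ is a uniformly continuous function of the laws of the forms, and a minimum distance estimator is uniformly consistent. If instead two parametrizations in this set violate the definition, no estimator is uniformly consistent. This remains so over the strictly positive parametrizations, because they are dense.

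We have two aims:
\begin{enumerate}
\item to characterize $\mu$ in terms of the graph and the costs;
\item to compute an identifying design with burden $\mu$.
\end{enumerate}

\subsection{Clean blocks}

From now on we assume that $V=\an(\{Y\}\cup L)$. This does not change $\mu$, because the other variables do not enter $\chi_\pi$ and can be made constant. It does not change $\lambda$ either, because minimal adjustment sets lie in this set \citep[Proposition 1]{ssr}.

Let $\cn$ be the set of descendants of $A$ other than $A$. It consists of the mediators and $Y$. Let $R$ be the set of vertices with a directed path to $\{Y\}\cup L$ that avoids $A$, and let $I=V\setminus(R\cup\{A\})$. Thus $I$ contains the variables that matter only through the treatment. The definitions give
\begin{equation}\label{eq:facts}
\cn\cup L\subset R,\qquad I\subset\an(\{A\}),\qquad \pa(W)\subset R\cup\{A\}\ \text{ for } W\in R .
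\end{equation}

In terms of blocks, the adjustment criterion reads as follows.

\begin{lemma}\label{lem:adjust}
A form $S$ contains an $L-N$ adjustment set if and only if the block of $S$ in $V$ that contains $A$ is disjoint from $\cn$.
\end{lemma}

For split designs we need a local version of this condition.

\begin{definition}
Let $S$ be a form and let $X$ be a block of $S$ in $R$. We call $X$ \emph{confounded} if it meets $\cn$ and lies, together with $A$, in one block of $S$ in $\an(X)$. Otherwise we call $X$ a \emph{clean block} of $S$.
\end{definition}

The next two propositions say that partitioning $R$ into clean blocks is sufficient, and that covering $R$ by clean blocks is necessary.

\begin{proposition}\label{prop:suff}
If $R$ can be partitioned into sets each of which is a clean block of some form of a design, then the design is identifying.
\end{proposition}

\begin{proposition}\label{prop:nec}
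If a design is identifying, then every vertex of $R$ lies in a clean block of one of its forms.
\end{proposition}

Proposition \ref{prop:suff} rests on the factorization of \citet{tian} and on the principle, used by \citet{lee2020}, of taking different factors from different samples. The additional work is to show that overlap is enough.

Proposition \ref{prop:nec} is the main step. Its proof builds one pair of laws that defeats all the forms at once. A vertex that lies in no clean block splits a sign $\theta$ into random shares, one for each form. Each share travels to the outcome through a confounded block, in such a way that confounding exactly cancels its trace in the corresponding sample. Intervening on $A$ removes all the cancellations and reveals $\theta$. The construction builds on the parity models of \citet{shpitser2006} and the masking scheme of \citet{chaum}.

For $W\in R$, let $m(W)$ be the least cost of a form that has a clean block containing $W$, and let
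\[
\mu_*=\max_{W\in R}m(W).
\]

\begin{theorem}\label{thm:general}
For every graph and all costs, $\mu_*\le\mu\le2\mu_*$. The constant $2$ cannot be lowered.
\end{theorem}

\section{Minimum burden designs and network flows}\label{sec:flows}

As in \citet{sr}, we represent each variable by an edge whose capacity is its cost. Our network differs from theirs in two ways. Mediators keep their costs, and the original vertices are kept so that each can serve as a source. The latter device is due to \citet{lawler}.

\begin{definition}
For $U\subset V$, the network $\mathcal D_U$ has three vertices $W,W',W''$ for each $W\in U$. It has an edge $W'\to W''$ of capacity $c(W)$, and edges $C\to W'$ and $W''\to C$ of infinite capacity for each $C\in\{W\}\cup(\ch(W)\cap U)$. We write $\kappa_U(W,T)$ for the value of a maximum flow in $\mathcal D_U$ from $W$ to a vertex or set of vertices $T$.
\end{definition}

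\begin{lemma}\label{lem:flow}
$\kappa_U(W,T)$ is the least cost of a form whose block in $U$ containing $W$ is disjoint from $T$. It is $\infty$ if there is no such form.
\end{lemma}

By Lemmas \ref{lem:adjust} and \ref{lem:flow}, the minimum cost of an adjustment set is the single flow value
\[
\lambda=\kappa_V(A,\cn).
\]
The corresponding formula for $\mu$ requires one graphical condition.

\begin{definition}
A \emph{detour} is a path between two distinct vertices of $R$ that has at least one interior vertex and has all its interior vertices in $I$.
\end{definition}

A graph has no detours if and only if each connected component of $\mathcal G_I$ has at most one parent in $R$. In particular there are none if $I$ is empty, or if no edge goes from $R$ to $I$. The condition places no restriction on the edges among the vertices of $R\cup\{A\}$, or on which variables are hidden. The following is our main result.

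\begin{theorem}\label{thm:main}
If $\mathcal G$ has no detours, then
\begin{equation}\label{eq:main}
\mu=\mu_*=\max_{W\in R}\ \min\bigl\{\kappa_V(W,A),\ \kappa_R(W,\cn)\bigr\}.
\end{equation}
Algorithm \ref{algo} returns, in polynomial time, an identifying design with burden $\mu$ and at most $\#R$ forms.

If, moreover, no edge goes from $R$ to $I$ and every vertex of $\cn$ is a child of $A$, then $\mu$ is unchanged when identification is required only among strictly positive parametrizations.
\end{theorem}

The two flow values describe the two ways of learning what is needed about $W$. One can cut $W$ off from the treatment, or one can confine it to a block of pre-treatment variables. If no mediator is observable, then $\cn$ always lies in one block, so $\kappa_V(Y,A)=\lambda$ and \eqref{eq:main} gives $\mu=\lambda$. Hence, in graphs without detours, any saving comes from variables that no adjustment set may contain.

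To state the algorithm, let $I_W$ be the union of the components of $\mathcal G_I$ that contain a child of $W\in R$. Put
\[
U_W=\{W,A\}\cup I_W,\qquad r(W)=\kappa_{U_W}(W,A).
\]
Every edge of $\mathcal G_{U_W}$ at $W$ has tail $W$ or $A$, so $r(W)\le c(W)$. When $r(W)$ is finite, let $Z_W$ be the intersection of $\{W\}\cup I_W$ with a form that attains it. For $X\subset R$, let $\partial X$ be the set of tails of the edges of $\mathcal G_R$ that have exactly one end in $X$. Define
\begin{equation}\label{eq:g}
g(X)=\begin{cases}
c(\partial X) & \text{if } X\cap\cn=\emptyset,\\
c(\partial X)+\sum_{W\in X\setminus\partial X}r(W) & \text{otherwise.}
\end{cases}
\end{equation}
When $g(X)$ is finite, let $S(X)$ consist of $\{A,Y\}\cup L\cup\partial X$ and, in the second case of \eqref{eq:g}, the sets $Z_W$ for $W\in X\setminus\partial X$.

\begin{algorithm}[ht]
\DontPrintSemicolon
\ForEach{$W\in R$}{
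compute $\kappa_V(W,A)$, $\kappa_R(W,\cn)$, $r(W)$ and $Z_W$\;
find a form attaining the smaller of the first two values\;
let $X_W$ be its block in $R$ that contains $W$\;}
let $b$ be the right-hand side of \eqref{eq:main}\;
\ForEach{unordered pair of distinct $W,C\in R$}{
\lIf{$g(X_W\setminus X_C)\le b$}{replace $X_W$ by $X_W\setminus X_C$}
\lElse{replace $X_C$ by $X_C\setminus X_W$}}
\Return{the forms $S(X_W)$ for which $X_W\neq\emptyset$}
\caption{A minimum burden design for a graph without detours}\label{algo}
\end{algorithm}

The algorithm computes $3\,\#R$ maximum flows. Its second loop turns a cover into a partition without raising the burden. This kind of uncrossing goes back to \citet{gomory}, and was used for min-max partitions by \citet{svitkina}.

Polynomial time computability does not survive even one detour, unless P${}={}$NP.

\begin{theorem}\label{thm:hard}
Computing $\mu$ is NP-hard, even if $L$ is empty, $I$ is a single vertex, and $\mathcal G$ has one mediator and one detour.
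\end{theorem}

Our results have three limits. For graphs with detours we characterize $\mu$ only up to the factor in Theorem \ref{thm:general}. Our lower bounds use variables with many values, so prior knowledge that a variable has few values may allow a smaller burden. Finally, we do not compare the variances of different minimum burden designs.

\subsection{Examples}\label{sec:examples}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=stealth,thick,
 v/.style={circle,draw,inner sep=1pt,minimum size=8mm}]
\node[v] (G) at (-3.2,0) {$G$};
\node[v,dashed] (H) at (-1.6,0) {$H$};
\node[v] (A) at (0,0) {$A$};
\node[v] (B1) at (0.6,1.7) {$B_1$};
\node[v] (B2) at (0.6,-1.7) {$B_2$};
\node[v,dashed] (T1) at (2.2,1.7) {$T_1$};
\node[v,dashed] (T2) at (2.2,-1.7) {$T_2$};
\node[v] (M1) at (3.6,0.8) {$M_1$};
\node[v] (M2) at (3.6,-0.8) {$M_2$};
\node[v] (Y) at (5.2,0) {$Y$};
\foreach \s/\t in {H/G,H/A,G/B1,G/B2,B1/A,B2/A,B1/T1,B2/T2,T1/M1,T2/M2,A/M1,A/M2,M1/Y,M2/Y}
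 \draw[->] (\s) -- (\t);
\end{tikzpicture}
\caption{The graph of Example 1 for $k=2$. Dashed vertices are hidden.}\label{fig:one}
\end{figure}

\paragraph{Example 1.}
Take the graph of Figure \ref{fig:one} with $k\ge2$ branches $(B_j,T_j,M_j)$. Let $L=\emptyset$, $c(M_j)=1$, $c(B_j)=\beta\ge1$ and $c(G)=\gamma$. Every adjustment set contains all the $B_j$, and $\lambda=k\beta$. Here $I$ is empty, and the flow values are as follows.
\[
\begin{array}{c|cccc}
W & Y & M_j,\ T_j & B_j & G,\ H\\ \hline
\kappa_V(W,A) & k & \beta+1 & \beta+\gamma & \infty\\
\kappa_R(W,\cn) & \infty & \infty & \min(\beta+\gamma,k\beta) & \min(\gamma,k\beta)
\end{array}
\]
Thus $\mu=\max\{k,\ \beta+1,\ \min(\beta+\gamma,k\beta)\}$. For $\beta=k$ and $\gamma=2$ we get $\lambda=k^2$ and $\mu=k+2$. An optimal design then records, besides $A$ and $Y$, the sets $\{M_1,\dots,M_k\}$, $\{B_j,M_j\}$ and $\{G,B_j\}$. It identifies
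\[
E_{P_a}(Y)=\sum_{g,b,m}P(g)\,E(Y\mid m_1,\dots,m_k)\prod_{j=1}^kP(b_j\mid g)\,P(m_j\mid a,b_j).
\]
If $G$ is hidden, the entries for the mediators and the outcome do not change, yet $\mu=\lambda$. So the maximum in \eqref{eq:main} must include the pre-treatment vertices.

\paragraph{Example 2.}
Let $L=\emptyset$ and consider the graph with edges
\[
A\leftarrow B\to F\leftarrow H\to C\leftarrow H'\to M,\qquad C\to A\to M\to Y\leftarrow F,
\]
where $H$ and $H'$ are hidden. The path $H\to C\leftarrow H'$ is a detour. The blocks in $R$ of the form $\{A,Y,F,C,M\}$ are $\{B,F,H\}$, $\{H',M\}$ and $\{Y\}$. All are clean, the second because $F$ is not among its ancestors. So $\mu$ stays bounded as $c(B)$ grows, whereas $\kappa_V(M,A)\ge c(B)$. Formula \eqref{eq:main} therefore fails for this graph.

\paragraph{Example 3.}
Let $L=\emptyset$. For $(i,j)=(1,2)$ and $(i,j)=(2,1)$, take the path
\begin{equation}\label{eq:tight}
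M_i\leftarrow H_i\to C_i\leftarrow B_j\to C_i'\leftarrow H_i'\to E_i\leftarrow H_i''\to A
\end{equation}
and the further edges
\[
C_i\to A,\quad C_i'\to A,\quad E_i\to M_i,\quad A\to M_i\to Y,\quad M_i\leftarrow B_i\to F\to Y.
\]
The vertices $H_i,H_i',H_i''$ are hidden, $B_1$ and $B_2$ cost $1$, and the other variables cost $0$. We show in the Appendix that $\mu_*=1$ and $\mu=2$. In particular, the necessary condition of Proposition \ref{prop:nec} is not sufficient. Zero costs are only a convenience, here and in the proof of Theorem \ref{thm:hard}. Replacing them by positive costs with sum $\eta$ changes $\mu$ and $\mu_*$ by at most $\eta$.

\section{Appendix}

We prove the results in the order in which they are needed, together with the auxiliary lemmas.

\begin{proof}[Proof of Lemma \ref{lem:adjust}]
Since $V=\an(\{Y\}\cup L)$, the forbidden set is $\cn\cup\{A\}$, and the proper back-door graph is obtained by deleting all edges out of $A$. By \citet{zander} and Proposition 1 of \citet{ssr}, a set $Z$ with $L\subset Z\subset N$ is an $L-N$ adjustment set if and only if it avoids the forbidden set and d-separates $A$ from $Y$ in that graph. Every vertex of that graph is an ancestor of $\{A,Y\}\cup Z$. In this situation d-separation means that $A$ and $Y$ are disconnected once the edges out of $Z$ are deleted \citep[Theorem 4.1]{darwiche}.

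If $Z$ avoids the forbidden set, then $\cn$ lies in one block of $Z\cup\{A,Y\}$. So $Z$ is an adjustment set if and only if the block of $A$ misses $\cn$. Enlarging the form can only shrink this block, which proves necessity. Conversely, suppose that the block of $A$ for the form $S$ misses $\cn$. Removing the mediators from $S$ frees only edges inside $\cn$, so it does not change this block. Hence $S\setminus(\cn\cup\{A\})$ is an adjustment set.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:flow}]
The edges of finite capacity are the edges $C'\to C''$ with $C$ observable. After deleting those with $C\in S$, a vertex of $U$ can be reached from $W$ if and only if it lies in the same block of $S$ in $U$ as $W$. Adding $\{A,Y\}\cup L$ to $S$ costs nothing. The claim follows from the max-flow min-cut theorem.
\end{proof}

For a parametrization $p$ of any directed acyclic graph, a set $S$, and a block $X$ of $S$ in the whole graph, put
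\[
Q_X(s;p)=\sum_{v_{X\setminus S}}\ \prod_{W\in X}p_W(v_W\mid v_{\pa(W)}),\qquad v_S=s.
\]
This is well defined because parents of $X$ that lie outside $X$ belong to $S$. The next lemma is the factorization of \citet{tian}. We prove it because our laws may have zeros.

\begin{lemma}\label{lem:tian}
We have $P(s)=\prod_XQ_X(s;p)$, where the product is over the blocks of $S$. If $p$ and $\tilde p$ give $S$ the same law and $P(s)>0$, then $Q_X(s;p)=Q_X(s;\tilde p)$ for every block $X$.
\end{lemma}

\begin{proof}
Order the vertices topologically. Define $Q_X^k$ like $Q_X$, using only the vertices of $X$ among the first $k$. A variable outside $S$ appears only in tables of its own block. Therefore $\prod_XQ_X^k$ is the probability that the members of $S$ among the first $k$ vertices take the values in $s$. The last value of $k$ gives the first claim.

Suppose that $P(s)>0$, so that all these quantities are positive. In passing from $k-1$ to $k$, only the factor of the block containing the $k$th vertex $W$ can change. It is therefore multiplied by $1$ if $W\notin S$, and by $P(s_W\mid s_{<W})$ if $W\in S$, where $s_{<W}$ lists the values of the earlier members of $S$. Hence $Q_X(s;p)=\prod_{W\in X\cap S}P(s_W\mid s_{<W})$, which depends only on the law of $S$.
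\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:suff}]
Let $p$ and $\tilde p$ have overlap and give the same law to each form. Fix $a$. By \eqref{eq:facts}, the law of $R$ under $P_a$ is the product of the tables $p_W$, $W\in R$, with $A=a$ substituted. We use these tables to define $Q_X$ for blocks in $R$.

Let $X$ be a clean block of a form $S$. We first show that
\begin{equation}\label{eq:kernel}
Q_X(v;p)=Q_X(v;\tilde p)\quad\text{whenever } P_a(v)>0 .
\end{equation}
Let $U=\an(X)$ and let $X^+$ be the block of $S$ in $U$ that contains $X$. Then $A\notin X^+$. Indeed, if $X$ misses $\cn$ then $A\notin U$, and otherwise this is the definition of a clean block.

Let $q$ be the restriction of $p$ to $U$, with $p_A$ replaced by the point mass at $a$ if $A\in U$. Its law is the marginal of $P_a$ on $U$. Let $\tilde q$ be obtained from $q$ by taking the tables of $X^+$ from $\tilde p$. Suppose that a value $s$ of $S\cap U$ has positive probability under $q$. By \eqref{eq:overlap}, it has positive probability under $p$. Lemma \ref{lem:tian}, applied to $p$ and $\tilde p$ on $\mathcal G_U$, gives $Q_{X^+}(s;p)=Q_{X^+}(s;\tilde p)$. The other blocks have the same tables in $q$ and $\tilde q$, so $s$ has the same probability under both. These probabilities sum to one. Hence $S\cap U$ has the same law under $q$ and $\tilde q$.

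By \eqref{eq:facts}, $q$ and $\tilde q$ restrict to parametrizations of $\mathcal G_{U\cap R}$ once $A=a$ is substituted. These give the same law to $S\cap U\cap R$, and $X$ is a block of $S$ in $U\cap R$. A second application of Lemma \ref{lem:tian} gives \eqref{eq:kernel}.

Now let $X_1,\dots,X_n$ be the partition, where $X_i$ is a clean block of $S_i$, and let $T=\bigcup_i(X_i\cap S_i)$. A vertex of $X_i\setminus S_i$ has no child in $R\setminus X_i$. Summing over the variables in $R\setminus T$ therefore gives
\[
P_a(v_T)=\prod_iQ_{X_i}(v;p),\qquad \tilde P_a(v_T)=\prod_iQ_{X_i}(v;\tilde p).
\]
By \eqref{eq:kernel}, the two laws of $T$ agree on the support of the first, so they are equal. Since $T\supset\{Y\}\cup L$ and $a$ was arbitrary, all the $\chi_\pi$ agree.
\end{proof}

To construct parametrizations we use the following language. A \emph{sign} is a random variable with values $\pm1$, and it is \emph{fair} if its mean is zero. In a \emph{mechanism}, each vertex tosses finitely many private coins. Each vertex other than $A$ and $Y$ is a vector of signs, computed from its coins and from the values of its parents. A sign is \emph{available} at $W$ if it is a function of the coins of $W$ and the values of $\pa(W)$. It is \emph{stored} at $W$ if it is a coordinate of $W$. We \emph{send} an available sign along a directed path by storing it at every vertex of the path except the last, where it becomes available. Nothing is stored at $A$ or $Y$. Once their values are also specified, a mechanism defines a parametrization.

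\begin{lemma}\label{lem:hide}
Let $S_1,\dots,S_n$ be forms. For each $i$, let $X_i$ be a confounded block of $S_i$ and let $W_i\in X_i$. Let $W_0\in R$. Suppose that for $\theta=1$ and $\theta=-1$ there are mechanisms, with the same coordinates and not using the value of $A$, and signs $\tau_0,\dots,\tau_n$ such that:
\begin{enumerate}
\item[(a)] $\tau_i$ is available at $W_i$ for $i=0,\dots,n$;
\item[(b)] $\tau_0\tau_1\cdots\tau_n=\theta$;
\item[(c)] for each $i\ge1$, the joint law of $(\tau_j)_{j\ne i}$ and the signs stored in $S_i$ does not depend on $\theta$.
\end{enumerate}
Then the design $\{S_1,\dots,S_n\}$ is not identifying.
\end{lemma}

\begin{proof}
We extend the given mechanism by $n$ layers of new coordinates, each with its own independent coins. Steps 1 and 2 describe layer $i$, and there we write $S=S_i$ and $X=X_i$. The tail of a free edge is not in $S$, so it is neither $A$ nor $Y$. A sign tossed and stored at that tail is available at both ends of the edge, and is not recorded by $S$.

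\medskip\noindent\emph{Step 1: a key shared by $A$ and $X$.}
Since $X$ is confounded, there is a path $A=C_0,C_1,\dots,C_t$ of free edges in $\an(X)$ whose last vertex, and no other, is in $X$. Store a fair sign $x_j$ at the tail of its $j$th edge. For $0<j<t$, the sign $d_j=x_jx_{j+1}$ is available at $C_j$. Send it along a directed path towards $X$, stopping at the first vertex of $X\cup\{A\}$. Let $J$ be the set of indices $j$ for which it stops at $A$. Since $\prod_jd_j=x_1x_t$, we may define
\[
K_i=x_1\prod_{j\in J}d_j=x_t\prod_{j\notin J}d_j .
\]
By the first expression, $K_i$ is available at $A$. By the second, $K_i=\prod_{C\in X}y_C$, where $y_C$ is a sign available at $C$, possibly the constant $1$. Write $d=(d_1,\dots,d_{t-1})$. The map $x\mapsto(K_i,d)$ is a bijection, so $K_i$ is fair and independent of $d$.

\medskip\noindent\emph{Step 2: masked outputs.}
Choose $M\in X\cap\cn$ and send to it from $A$ a sign indicating whether $A=1$. Choose a spanning tree of $X$ made of free edges. For each tree edge, store at its tail two fair signs, a \emph{mask} and a \emph{vote}. Let $W_i$ toss one more fair vote, and a sign $\xi$ with mean $1/2$. Each $C\in X$ sees the votes of its incident tree edges, and $W_i$ also sees the additional vote.

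If $C$ sees two different votes, or if $C=M$ and $A\ne1$, let $z_C$ be a new fair sign. Otherwise let $z_C$ be given by
\[
\begin{array}{c|cc}
 & \text{votes seen are }+1 & \text{votes seen are }-1\\ \hline
C\ne W_i & 1 & y_C\\
C=W_i & \tau_i\,\xi & -\tau_i\,y_C
\end{array}
\]
The \emph{output} $o_C$ is $z_C$ times the masks of the tree edges at $C$.

Let $\mathcal A_i$ comprise all the randomness in the construction except the coins tossed in Step 2 of layer $i$. By Step 3 below, it determines $A$. There are $\#X$ votes. If they are not all equal, then some vertex sees two different ones, because the tree is connected. Consequently
\begin{equation}\label{eq:bias}
E\Bigl(\prod_{C\in X}z_C\Bigm|\mathcal A_i\Bigr)=\beta_i,\qquad
\beta_i=\mathbf 1\{A=1\}\,2^{-\#X}\,\tau_i\,(1/2-K_i).
\end{equation}
Given everything but the masks, $o=(o_C)_{C\in X}$ is uniform on the sign vectors whose product is $\prod_Cz_C$. Hence
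\begin{equation}\label{eq:outputs}
\Pr(o\mid\mathcal A_i)=2^{-\#X}\Bigl(1+\beta_i\prod_{C\in X}o_C\Bigr).
\end{equation}

\medskip\noindent\emph{Step 3: treatment and outcome.}
Given its parents, let $A=1$ with probability $\prod_{i=1}^n(2+K_i)/4$, and let $A=0$ otherwise. Overlap holds. Send $\tau_0$ and every output of every layer to $\{Y\}\cup L$ along directed paths that avoid $A$. Store the signs that arrive at vertices of $L$, and let $h(L)$ be their product. Let $Y$ be the product of the signs that arrive at $Y$. Then $Yh(L)$ is the product of $\tau_0$ and all the outputs.

\medskip\noindent\emph{Step 4: no form detects $\theta$.}
Fix $i$, and let $d$ and $o$ refer to layer $i$. Let $\omega$ consist of the variables in (c) and all the coins of the other layers. The law of $(\omega,d)$ does not depend on $\theta$. From layer $i$, the vertices of $S_i$ store only copies of the $d_j$, of the treatment indicator and of the outputs. So the value of $S_i$ is a function of $(\omega,d,A,o)$, and this function does not depend on $\theta$.

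By (b), $\tau_i$ is $\theta$ times a function of $\omega$. Given $(\omega,d)$, the key $K_i$ is fair and the other keys are fixed. By \eqref{eq:bias} and \eqref{eq:outputs}, $\Pr(A=0,o\mid\omega,d)$ does not involve $\theta$. In $\Pr(A=1,o\mid\omega,d)$, the term that involves $\theta$ is a multiple of
\[
E\{(2+K_i)(1/2-K_i)\}=\tfrac12\bigl\{3\cdot(-\tfrac12)+1\cdot\tfrac32\bigr\}=0 .
\]
Thus $S_i$ has the same law for $\theta=1$ and $\theta=-1$.

\medskip\noindent\emph{Step 5: the interventional means detect $\theta$.}
When $A$ is set to a constant, \eqref{eq:bias} still holds. The layers are independent given the $\tau_i$, and the keys are fair and independent of the $\tau_i$. Hence
\[
E_{P_1}\{Yh(L)\}=\theta\prod_{i=1}^n2^{-\#X_i-1},\qquad E_{P_0}\{Yh(L)\}=0 .
\]
Let $\pi$ assign treatment $1$ when $h(L)=1$ and treatment $0$ otherwise, and let $\pi'$ be the opposite rule. Then $\chi_\pi-\chi_{\pi'}=E_{P_1}\{Yh(L)\}-E_{P_0}\{Yh(L)\}$, which is non-zero and has the sign of $\theta$. When $L$ is empty, this difference is the average treatment effect.
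\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:nec}]
Suppose that $W\in R$ lies in a confounded block of each of the forms $S_1,\dots,S_n$. Let $\tau_0=1$, and let $W$ toss $(\tau_1,\dots,\tau_n)$ uniformly among the sign vectors with product $\theta$, storing nothing. Any $n-1$ of these signs are independent and fair. So Lemma \ref{lem:hide} applies with every $W_i$ equal to $W$.
\end{proof}

The next lemma turns covers into partitions.

\begin{lemma}\label{lem:uncross}
Define $g$ by \eqref{eq:g}, using any numbers $r(W)\in[0,c(W)]$. Then, for all $X_1,X_2\subset R$,
\begin{equation}\label{eq:posi}
g(X_1\setminus X_2)+g(X_2\setminus X_1)\le g(X_1)+g(X_2).
\end{equation}
Consequently, if sets $X_1,\dots,X_n$ cover $R$ and satisfy $g(X_i)\le b<\infty$, then there are disjoint sets $\tilde X_i\subset X_i$ that cover $R$ and satisfy $g(\tilde X_i)\le b$.
\end{lemma}

\begin{proof}
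Write $g=\sum_{W\in R}g_W$ as follows. Let $e=\{W\}\cup(\ch(W)\cap R)$, and say that $X$ splits $e$ if it contains some but not all of $e$. This happens exactly when $W\in\partial X$. Put $g_W(X)=c(W)$ if $X$ splits $e$, put $g_W(X)=r(W)$ if $e\subset X$ and $X$ meets $\cn$, and put $g_W(X)=0$ otherwise. All these values are at most $c(W)$. We check \eqref{eq:posi} for $g_W$. Up to exchanging $X_1$ and $X_2$, there are three cases.
\begin{itemize}
\item If $e$ misses $X_2$, then $g_W(X_2\setminus X_1)=0$. Also $g_W(X_1\setminus X_2)\le g_W(X_1)$, because the two sets have the same intersection with $e$ and the first is contained in the second.
\item If both sets split $e$, the right-hand side is $2c(W)$.
\item If $e\subset X_2$ and $e$ meets $X_1$, then $g_W(X_1\setminus X_2)=0$. Moreover, $g_W(X_2\setminus X_1)$ is $0$ if $e\subset X_1$, and is $c(W)=g_W(X_1)$ otherwise.
\end{itemize}
For the second claim, visit each pair $i<j$ once. By \eqref{eq:posi}, we can replace $X_i$ by $X_i\setminus X_j$, or $X_j$ by $X_j\setminus X_i$, while keeping $g\le b$. The union does not change. Sets only shrink, so a pair stays disjoint after it has been visited.
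\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Proposition \ref{prop:nec} gives $m(W)\le\mu$ for every $W\in R$, so $\mu_*\le\mu<\infty$.

For each $W\in R$, choose a form $S_W$ of cost $m(W)$ with a clean block $X_W$ containing $W$. Then $\partial X_W\subset S_W$. Lemma \ref{lem:uncross} with $r=0$ gives a partition of $R$ into sets $\tilde X_W\subset X_W$ with $c(\partial\tilde X_W)\le\mu_*$. The form $S_W\cup\partial\tilde X_W$ costs at most $2\mu_*$, and $\tilde X_W$ is a union of its blocks in $R$. Each of these blocks is clean, because its ancestors are ancestors of $X_W$ and every edge that is now free was free for $S_W$. Proposition \ref{prop:suff} gives $\mu\le2\mu_*$.

For sharpness, consider Example 3, where $I=\{C_1,C_1',C_2,C_2'\}$. For the form $N$, the block of $A$ in $V$ consists of $A$ and the vertices $H_i'',E_i,H_i',C_i'$. So an adjustment set exists, by Lemma \ref{lem:adjust}.

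Let $S_i=N\setminus\{B_j\}$, where $j=3-i$. Three of its blocks in $R$ meet $\cn$.
\begin{itemize}
\item The block $\{Y\}$ is clean, since no edge at $Y$ is free.
\item The block $\{M_i,H_i\}$ is confounded, by the path \eqref{eq:tight}.
\item The block $X=\{M_j,H_j,B_j,F\}$ is clean. Indeed $E_i\notin\an(X)$, so the block of $A$ in $\an(X)$ is $\{A,H_1'',H_2'',E_j,H_j',C_j'\}$.
\end{itemize}
Every vertex of $R$ thus lies in a clean block of $S_1$ or of $S_2$, and $\mu_*\le1$.

Every form of cost less than $2$ is contained in $S_1$ or $S_2$, so it remains to show that $\{S_1,S_2\}$ is not identifying. Store independent fair signs $b_1$ and $b_2$ at $B_1$ and $B_2$. The sign $\tau_i=\theta b_i$ is available at $M_i$, and $\tau_0=\theta b_1b_2$ is available at $F$. The product of the three signs is $\theta$. The only sign stored in $S_i$ is $b_i$, and the law of $(b_i,\tau_j,\tau_0)=(b_i,\theta b_j,b_i\theta b_j)$ does not depend on $\theta$. By Lemma \ref{lem:hide}, $\mu\ge2$. Hence $\mu=2$ and $\mu_*=1$.
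\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Since there are no detours, the sets $I_W$ are pairwise disjoint, and only $W$ and $A$ can be adjacent to $I_W$ from outside. Let $X$ be a block of a form $S$ in $R$. We claim that the following are equivalent:
\begin{enumerate}
\item[(i)] $X$ and $A$ lie in one block of $S$ in $V$;
\item[(ii)] some $W\in X$ lies in the same block of $S$ in $U_W$ as $A$.
\end{enumerate}
Clearly (ii) implies (i). Conversely, take a shortest path of free edges from $X$ to $A$, and let $W\in X$ be its first vertex. Its second vertex is not in $X$, and so it is not in $R$. Hence it is $A$ or lies in $I_W$. The path does not return to $W$, so it can leave $I_W$ only at $A$. This gives (ii).

If $X$ meets $\cn$, then $U_W\subset\an(X)$ for all $W\in X$, by \eqref{eq:facts}. So $X$ is confounded if and only if it meets $\cn$ and (i) holds. By Lemma \ref{lem:flow},
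\[
m(W)=\min\{\kappa_V(W,A),\ \kappa_R(W,\cn)\}.
\]
This proves the second equality in \eqref{eq:main}. In particular, $b=\mu_*$ in the algorithm.

Next, let $X$ be a clean block of $S$. We have $\partial X\subset S$. If $X$ meets $\cn$, then (ii) fails, so $S\cap(\{W\}\cup I_W)$ costs at least $r(W)$ for each $W\in X\setminus\partial X$. These sets are disjoint from one another and from $\partial X$. In either case $g(X)\le c(S)$. Thus the first loop of the algorithm produces a cover of $R$ by sets with $g\le\mu_*$. By Lemma \ref{lem:uncross} and its proof, the second loop produces a partition with the same property.

Let $X$ be a part of this partition. The form $S(X)$ costs at most $g(X)$, and $X$ is a union of its blocks in $R$. If $X$ misses $\cn$, these blocks are clean. Otherwise each $W\in X$ is separated from $A$ in $U_W$, because $W\in\partial X$ or $Z_W\subset S(X)$. So (ii) fails, and the blocks are again clean. By Proposition \ref{prop:suff}, the returned design is identifying. Its burden is at most $\mu_*$, and $\mu_*\le\mu$ by Theorem \ref{thm:general}. The running time is that of $3\,\#R$ maximum flows and $O((\#R)^2)$ evaluations of $g$.

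For the last statement, it suffices to prove Proposition \ref{prop:nec} with strictly positive parametrizations. No edge goes from $R$ to $I$, so by (ii) each confounded block has a free edge into $A$. We can therefore take $t=1$ in Step 1 of the proof of Lemma \ref{lem:hide}, and there are no signs $d_j$. The vertex $M$ in Step 2 is a child of $A$, so the treatment indicator need not be copied. The constant $\tau_0=1$ need not be sent. Every stored sign is now either a newly tossed fair sign or a copy of an output.

Whenever an output is stored or copied, reverse it with probability $1/4$, independently of everything else. Do the same to $Y$. All the tables become strictly positive. The reversals do not depend on $\theta$ and do not affect $A$ or any $z_C$, so Step 4 holds with them added to $\omega$. The expectations in Step 5 are multiplied by a power of $1/2$, so the conclusion stands.
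\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hard}]
Given an undirected graph $\mathcal K$ with three terminals $t_1,t_2,t_3$, it is NP-hard to compute the least number $\nu$ of edges whose removal separates every pair of terminals \citep{dahlhaus}. Let $\mathcal K$ have $\ell$ edges. Build $\mathcal G$ from the following pieces:
\begin{itemize}
\item the path $C\to A\to M\to Y$;
\item an edge $u\to M$ for each node $u$ of $\mathcal K$, and a fork $u\leftarrow E_{uv}\to v$ for each edge $uv$ of $\mathcal K$;
\item hidden vertices $H_1$, $H_2$ and $H_3$, with sets of children $\{t_1,A\}$, $\{t_2,C\}$ and $\{t_3,C,M\}$;
\item for $j=1,\dots,\ell+1$, a path $t_1\leftarrow B_j\to F_j\leftarrow B_j'\to t_2$ and an edge $F_j\to Y$.
\end{itemize}
The vertices $E_{uv}$, $B_j$ and $B_j'$ cost $1$, and the other observable vertices cost $0$. Let $L=\emptyset$. Then $I=\{C\}$, and the only detour is $H_2\to C\leftarrow H_3$. For the form $N$, the block of $A$ in $V$ is $\{A,H_1,t_1\}$, so an adjustment set exists. We show that $\mu=\nu$.

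Take $\nu$ edges that separate the terminals. Let $S$ consist of the corresponding vertices $E_{uv}$ and all variables of cost zero. Two blocks of $S$ in $R$ meet $\cn$. The block $\{Y\}$ is clean, since no edge at $Y$ is free. The other block $X$ consists of $M$, $H_3$, and the nodes and edge vertices of the remaining component of $\mathcal K$ that contains $t_3$. No $F_j$ is an ancestor of $X$. So the block of $A$ in $\an(X)$ consists of $A$, $H_1$, the $B_j$, and the nodes and edge vertices of the component that contains $t_1$. Hence $X$ is clean. By Proposition \ref{prop:suff}, $\{S\}$ is identifying and $\mu\le\nu$.

Now let $S$ be any form with $c(S)<\nu$, and let $X$ be its block in $R$ that contains $M$. Then $X$ contains $H_3$ and $t_3$. Since $\nu\le\ell$, there is a $j$ with $B_j,B_j'\notin S$. So $t_1$, $t_2$ and $H_1$ lie in one block in $R$. Moreover, some two terminals are joined in $\mathcal K$ by edges $uv$ with $E_{uv}\notin S$. If one of the two is $t_3$, then $H_1\in X$, and the free edge $H_1\to A$ shows that $X$ is confounded. If they are $t_1$ and $t_2$, then
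\[
M\leftarrow H_3\to C\leftarrow H_2\to t_2\ \cdots\ t_1\leftarrow H_1\to A
\]
is a path of free edges among the ancestors of $M$, and again $X$ is confounded. Thus $m(M)\ge\nu$, and Theorem \ref{thm:general} gives $\mu\ge\nu$.
\end{proof}

\end{document}
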